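# Optimal Tail Bounds from Loss Differences in Supersamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2023a) bound the expected generalization error by the mutual information between a mask bit and a single number, the loss difference in one row of a supersample. We show that information of this form also controls the tails of the error. For every learning algorithm and every $p\ge2$, the generalization error given the training set has $L^p$ norm $O(p\,\mathcal I_p+\nu_p\sqrt{p/n})$. Here $\mathcal I_p$ is an $L^p$ version of their bound, conditioned on the row and the other training instances, and $\nu_p\le1$ for losses in $[0,1]$. The bound is distribution-dependent, allows unbounded losses and has no factor $\log n$. We prove that its rate is optimal and that it fails without the extra conditioning. The proof combines a four-point exchange identity with a Korn-type inequality on the Hamming cube.

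## 1 Introduction

Information-theoretic generalization bounds (Russo & Zou, 2016; Xu & Raginsky, 2017) adapt to both the algorithm and the data distribution. In the conditional mutual information (CMI) framework of Steinke and Zakynthinou (2020), a mask $U$ picks one training instance from each row of an $n\times2$ supersample $\widetilde Z$. Later work tightened these bounds by treating one instance at a time (Bu et al., 2020) and by observing only predictions (Harutyunyan et al., 2021) or losses (Hellström & Durisi, 2022). Wang and Mao (2023a, Theorems 3.1 and 3.2) reduced the observation to the loss difference $\Delta L_i$. For losses in $[0,1]$ they proved

$$
|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I^{\widetilde Z}(\Delta L_i;U_i)},
\qquad
|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\sqrt{2I(\Delta L_i;U_i)}.
\tag{1}
$$

The expected error $\mathrm{Err}$ is by now well understood. Wang and Mao (2024) added second-moment weights to (1), and Dong et al. (2025) obtained exactly tight bounds by binarizing the loss. These results do not say how often a training set leads to a large error, and Wang and Mao (2024) list the lack of a high-probability guarantee as a limitation. The known tail bounds in this framework involve the hypothesis or the losses of all rows jointly (Hellström & Durisi, 2022; Liu et al., 2026). Moreover, Harutyunyan et al. (2022) showed that the usual sample-wise loss information cannot control even the second moment of the error.

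We show that the scalar $\Delta L_i$ suffices for optimal tail bounds once the other training instances are held fixed. Specifically, **1)** we bound every moment of order $p\ge2$, for every algorithm, in a theorem that contains the second bound of (1) as a special case (Theorem 3.1). **2)** We derive a high-probability bound in terms of the same function $\tilde z\mapsto I^{\tilde z}(\Delta L_i;U_i)$ that appears in (1), and a fast-rate bound (Corollaries 3.1 and 3.2). **3)** We explain why loss differences are enough: they determine the symmetric part of a discrete gradient, and the error does not depend on the antisymmetric part (Lemmas 3.1 and 3.2). **4)** We prove a matching lower bound, and show that the conditioning and averaging in the statement cannot be removed (Theorems 4.1 and 4.2).

All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Probability and Information Theory Notation

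We write $I^c(X;Y)$ for the mutual information between $X$ and $Y$ under their conditional law given $C=c$, so that $I(X;Y|C)=\mathbb E\,I^C(X;Y)$. Information is measured in nats, and all spaces are standard Borel. The Euclidean norm of a vector or array is $|\cdot|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.2 Generalization Error

An algorithm $P_{W|S}$ maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$, with $n\ge2$, to a hypothesis $W$. For a loss $\ell\ge0$, let $L_\mu(w)=\int\ell(w,z)\,d\mu(z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. We assume that $L_\mu(W)$ and $L_S(W)$ are integrable, and set $\mathrm{Err}=\mathbb E[L_\mu(W)-L_S(W)]$.

A *view* is a measurable map $\varphi$ on the instance space. The error under this view is the random variable

$$
\mathrm{Err}_\varphi=\mathbb E\big[L_\mu(W)-L_S(W)\ \big|\ \text{the multiset }\{\varphi(Z_1),\dots,\varphi(Z_n)\}\big].
$$

A constant view gives $\mathrm{Err}$, and the label view gives the error conditional on the class counts. The main case is the identity view, for which we write $\mathrm{Err}_S$. This is the error studied in PAC-Bayes theory, with the data presented in random order. For a deterministic algorithm that ignores the order, $\mathrm{Err}_S=L_\mu(W)-L_S(W)$.

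### 2.3 Supersample Setting

The supersample $\widetilde Z$ has rows $(\widetilde Z_i^+,\widetilde Z_i^-)$ and i.i.d. entries with law $\mu$. The mask $U$ is uniform on $\{0,1\}^n$ and independent of $\widetilde Z$. The training instance $Z_i$ is $\widetilde Z_i^+$ if $U_i=0$ and $\widetilde Z_i^-$ otherwise. The other entry of the row is $Z_i'$. Set

$$
\varepsilon_i=(-1)^{U_i},\qquad \Delta L_i=\ell(W,\widetilde Z_i^-)-\ell(W,\widetilde Z_i^+),
$$

so that $\varepsilon_i\Delta L_i=\ell(W,Z_i')-\ell(W,Z_i)$.

The *context* of row $i$ is $C_i=\big(\varphi(\widetilde Z_i^+),\varphi(\widetilde Z_i^-),(\varphi(Z_j))_{j\ne i}\big)$. It is independent of $U_i$. Define

$$
J_i=I^{C_i}(\Delta L_i;U_i),\qquad \sigma_i^2=\mathrm{Var}(\Delta L_i\mid C_i).
$$

For the identity view, $\mathbb EJ_i=I(\Delta L_i;U_i|\widetilde Z,U_{-i})$. Conditioning on the other mask bits was used for predictions by Harutyunyan et al. (2021).

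## 3 Tail Bounds via Loss Difference

### 3.1 Loss-Difference Moment Bound

Our bound involves the two quantities

$$
\mathcal I_p=\frac1n\sum_{i=1}^n\big\|\sigma_i\sqrt{2J_i}\big\|_p,
\qquad
\nu_p=\Big\|\Big(\frac1n\sum_{i=1}^n\Delta L_i^2\Big)^{1/2}\Big\|_p .
$$

If $\ell\in[0,1]$, then $\sigma_i\le1$ and $\nu_p\le1$.

**Theorem 3.1.** *For every algorithm, every view $\varphi$ and every $p\ge2$ with $\nu_p<\infty$, we have $|\mathrm{Err}|\le\mathcal I_1$ and*

$$
\|\mathrm{Err}_\varphi\|_p\le(1+2016\,p)\,\mathcal I_p+\nu_p\sqrt{\frac{p-1}{n}}.
\tag{2}
$$

For a constant view, the first assertion is the second bound of (1), with the second-moment weight found in Yueksel (2026). The new assertion is (2).

Using only the loss difference matters. Take $W=S$ and $\ell(S,z)=c(S)+\sum_kK(Z_k,z)$, where $K(a,b)=-K(b,a)$. Then $\Delta L_i$ does not change when $U_i$ is flipped, so $\mathcal I_p=0$ for the identity view. Yet the loss pair may reveal $U_i$ completely, and replacing one instance may change each loss by a large amount.

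The theorem also covers stable algorithms. Suppose that the algorithm is deterministic and $\gamma$-uniformly stable, meaning that replacing one instance changes every loss value by at most $\gamma$. Under the identity view, given $C_i$, the loss difference takes two equally likely values at distance at most $2\gamma$. Hence $\sigma_i\le\gamma$ and $\mathcal I_p\le\gamma\sqrt{2\ln2}$. For order-invariant algorithms with losses in $[0,1]$, (2) therefore recovers the rate $\gamma p+\sqrt{p/n}$ of Nguyen-Cung and Nguyen (2026), while requiring only a $p$th moment under $\mu$.

### 3.2 High-Probability and Fast-Rate Bounds

**Corollary 3.1.** *Let $\ell\in[0,1]$, let $\varphi$ be the identity, let $\delta\in(0,1)$ and put $p=\ln(e^2/\delta)$. With probability at least $1-\delta$,*

$$
\begin{aligned}
|\mathrm{Err}_S|&\le\frac{2017\,e\,p}{n}\sum_{i=1}^n\big\|\sqrt{2J_i}\big\|_p+e\sqrt{\frac pn}\\
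&\le\frac{2017\,e\,p}{n}\sum_{i=1}^n\sup_{\tilde z}\sqrt{2I^{\tilde z}(\Delta L_i;U_i)}+e\sqrt{\frac pn}.
\end{aligned}
$$

Thus any estimate of $I^{\tilde z}(\Delta L_i;U_i)$ that holds for all supersamples gives an exponential tail, where (1) gives only a bound on the mean. The first line replaces the supremum by a moment of logarithmic order.

The sampling term improves when the training loss is small. Let $\widehat L_\varphi$ be the conditional expectation of $L_S(W)$ given the multiset $\{\varphi(Z_1),\dots,\varphi(Z_n)\}$.

**Corollary 3.2.** *If $\ell\in[0,1]$, then for every view and every $p\ge2$,*

$$
\|\mathrm{Err}_\varphi\|_p\le4034\,p\,\mathcal I_p+\sqrt{\frac{8p\,\|\widehat L_\varphi\|_p}{n}}+\frac pn .
$$

### 3.3 Loss Differences and the Symmetric Gradient

For a fixed supersample, the mean loss differences form a vector field $F$ on the cube $\Omega=\{-1,1\}^n$ of masks. The test error minus the training error is $\frac1n\sum_ix_iF_i(x)$. Give $\Omega$ the uniform measure, and let $\mathbb E_i$ average over coordinate $i$. For an array $s=(s_{ij})_{i\ne j}$ of functions on $\Omega$, put

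$$
[s]_p=\Big(\frac1{n(n-1)}\sum_{i\ne j}\mathbb E|s_{ij}|^p\Big)^{1/p}.
$$

**Lemma 3.1.** *Let $F:\Omega\to\mathbb R^n$ and $s_{ij}=\frac12\mathbb E_i\mathbb E_j[x_jF_i+x_iF_j]$. For every $p\ge2$,*

$$
\Big\|\sum_ix_iF_i-\sum_ix_i\,\mathbb EF_i-\sum_i\mathbb E_i[x_iF_i]\Big\|_p\le1008\,p\,n\,[s]_p .
$$

As in Korn's inequality from elasticity, only the symmetric part of the gradient appears. The information $J_i$ controls the diagonal term $\mathbb E_i[x_iF_i]$. In contrast, $s_{ij}$ measures the effect of one row on another, which $J_i$ does not observe directly. The next identity connects the two by regrouping the four instances of rows $i$ and $j$.

Let $f(T,z)$ be symmetric in the $n$ entries of $T$. We denote concatenation by juxtaposition. For an $(n-1)$-tuple $Q$, define

$$
d(Q;a,b)=\tfrac12\big[f(Qa,b)-f(Qa,a)+f(Qb,a)-f(Qb,b)\big].
$$

**Lemma 3.2.** *Fix an $(n-2)$-tuple $R$ and instances $z_1,\dots,z_4$. Whenever $\{a,b,c,k\}=\{1,2,3,4\}$, let*

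$$
\begin{aligned}
\gamma_{ab}&=f(Rz_az_b,z_c)+f(Rz_az_b,z_k)-f(Rz_az_b,z_a)-f(Rz_az_b,z_b),\\
\Sigma_{ab|ck}&=d(Rz_c;z_a,z_b)+d(Rz_k;z_a,z_b)+d(Rz_a;z_c,z_k)+d(Rz_b;z_c,z_k).
\end{aligned}
$$

*Then $\gamma_{13}+\gamma_{24}-\gamma_{14}-\gamma_{23}=2\,(\Sigma_{14|23}-\Sigma_{13|24})$.*

The right side involves training sets that contain both entries of a row. No mask selects such a set, but it still has law $\mu^n$.

## 4 Lower Bounds

In this section $\varphi$ is the identity view.

### 4.1 Optimality of the Rate

**Theorem 4.1.** *There is a universal $c>0$ with the following property. For every $\beta\in(0,1]$ and $2\le p\le n/16$, some order-invariant algorithm with zero-one loss satisfies $\sqrt{2I^{\tilde z}(\Delta L_i;U_i)}\le\beta$ for all $i$ and $\tilde z$, hence $\mathcal I_p\le\beta$, and*

$$
\|\mathrm{Err}_S\|_p\ge c\,\min\{1,\ p\beta+\sqrt{p/n}\}.
$$

In particular, the factor $p$ in (2) cannot be replaced by $\sqrt p$. The construction is a randomized, single-scale version of the rare-feature ramp that Dewasurendra (2026) used for uniform stability.

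### 4.2 Necessity of the Conditioning and the Averaging

**Theorem 4.2.** *For every $n\ge2$, each of the following holds for some learning problem with $\ell\in[0,1]$.*

*(a) The algorithm is deterministic and order-invariant, $I(\Delta L_i;U_i|\widetilde Z)\le2^{1-n}\ln2$ for all $i$, and $|\mathrm{Err}_S|=1$ almost surely.*

*(b) The algorithm is order-invariant, $\mathcal I_p=0$ for all $p$, and $|L_\mu(W)-L_S(W)|=1$ almost surely.*

*(c) The algorithm is deterministic, $\mathcal I_p=0$ for all $p$, and $|L_\mu(W)-L_S(W)|\ge\frac14$ with probability at least $\frac1{4n}$.*

Part (a) uses the parity idea of Harutyunyan et al. (2022). It shows that neither right side of (1) can replace $\mathcal I_p$ in (2). Part (b) shows that the algorithm's internal randomness must be averaged. Part (c) shows that for $p>2$ the order of the sample must be averaged too, since the unaveraged error has $L^p$ norm $\Omega(n^{-1/p})$.

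## 5 Limitations and Other Related Literature

**Limitations.** The constant in (2) is large, so the result settles rates and is not a practical numerical certificate. We do not tighten the known bounds on the mean. For the identity view, $\mathbb EJ_i$ can be much larger than $I(\Delta L_i;U_i|\widetilde Z)$, although Theorem 4.2(a) shows that some increase is unavoidable. The use of Lemma 3.2 relies on i.i.d. data.

**Other Related Work.** Unweighted CMI bounds can fail to vanish in convex learning (Haghifam et al., 2023; Yueksel, 2026). Weighting the information by stability or by a second moment is an idea of Wang and Mao (2023b; 2024). Dong et al. (2024) give tail bounds through the entropy of the losses, and Lu et al. (2026) unify several supersample constructions.

Nearly optimal tails under uniform stability are due to Feldman and Vondrák (2019) and Bousquet et al. (2020). Yuan and Li (2023) extended them to $L_q$ stability, keeping a factor $\log n$. Nguyen-Cung and Nguyen (2026) removed that factor under uniform stability. They also work on the cube, but by counting fixed points under worst-case sensitivity assumptions.

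Lemma 3.1 is a discrete relative of Meyer's (1984) Gaussian inequalities. First-order Riesz transforms on the cube were bounded by Lust-Piquard (1998); see also Domelevo et al. (2026). We need a second-order estimate that is still linear in $p$, and prove it directly. The bilinear semigroup method and the auxiliary function $|u|^2v^{2-q}$ come from Nazarov and Treil (1996) and Dragičević and Volberg (2006).

## 6 Concluding Remarks

The information between one loss difference and one mask bit, conditioned on the row and the remaining training instances, controls the tails of the generalization error at the optimal rate. Sharp constants and an extension to dependent data are natural next questions.

## References

- Bousquet, O., Klochkov, Y., Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Bu, Y., Zou, S., Veeravalli, V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*.
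- Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.
- Domelevo, K., Ivanisvili, P., Petermichl, S., Volberg, A. (2026). Dimension-free bounds for Riesz transforms on the Hamming cube via a Bellman function. arXiv:2606.20289.
- Dong, Y., Gong, T., Chen, H., Yu, S., Li, C. (2024). Rethinking information-theoretic generalization: Loss entropy induced PAC bounds. *ICLR*.
- Dong, Y., Guo, H., Gong, T., Wen, W., Li, C. (2025). Exactly tight information-theoretic generalization bounds via binary Jensen–Shannon divergence. *ICML*.
- Dragičević, O., Volberg, A. (2006). Bellman functions and dimensionless estimates of Littlewood–Paley type. *J. Operator Theory*.
- Feldman, V., Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Haghifam, M., Rodríguez-Gálvez, B., Thobaben, R., Skoglund, M., Roy, D., Dziugaite, G. K. (2023). Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*.
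- Harutyunyan, H., Raginsky, M., Ver Steeg, G., Galstyan, A. (2021). Information-theoretic generalization bounds for black-box learning algorithms. *NeurIPS*.
- Harutyunyan, H., Ver Steeg, G., Galstyan, A. (2022). Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915.
- Hellström, F., Durisi, G. (2022). A new family of generalization bounds using samplewise evaluated CMI. *NeurIPS*.
- Hitczenko, P. (1993). Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*
- Liu, Y., Fan, Y., Gündüz, D. (2026). Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999.
- Lu, Y., Frey, M., Kuijper, M., Zhu, J. (2026). On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056.
- Lust-Piquard, F. (1998). Riesz transforms associated with the number operator on the Walsh system and the fermions. *J. Funct. Anal.*
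- Meyer, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. *Séminaire de Probabilités XVIII*.
- Nazarov, F., Treil, S. (1996). The hunt for a Bellman function. *Algebra i Analiz*.
- Nguyen-Cung, T., Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Steinke, T., Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Wang, Z., Mao, Y. (2023a). Tighter information-theoretic generalization bounds from supersamples. *ICML*.
- Wang, Z., Mao, Y. (2023b). Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. *NeurIPS*.
- Wang, Z., Mao, Y. (2024). Generalization bounds via conditional $f$-information. *NeurIPS*.
- Xu, A., Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
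- Yuan, X.-T., Li, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*.
- Yueksel, H. (2026). An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

## Appendix A: Some Useful Definitions and Lemmas

For a function $g$ on $\Omega$, let $g^i$ be $g$ with coordinate $i$ flipped, and let $Ng=\frac12\sum_i(g-g^i)$. The Walsh function $\prod_{i\in K}x_i$ is an eigenfunction of $N$ with eigenvalue $|K|$. Each $e^{-\tau N}$ with $\tau\ge0$ is a Markov operator preserving the uniform measure, and

$$
\mathbb E[a\cdot Nb]=\tfrac14\sum_i\mathbb E\big[(a-a^i)\cdot(b-b^i)\big].
\tag{3}
$$

We use Khintchine's inequality $\|\sum_ia_ix_i\|_p\le\sqrt{p-1}\,|a|$ for $p\ge2$. We also use $\|\sum_ix_i\|_p\ge c\sqrt{pn}$ for $2\le p\le n$, where $c>0$ is universal (Hitczenko, 1993).

**Lemma A.1.** *Let $1<q\le\frac32$ and $\Phi(a,b)=(a-b)^2(a+b)^{q-2}$ on $(0,\infty)^2$. Then $\Phi$ is convex, and with $M=\max\{a_0,b_0,a_1,b_1\}$,*

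$$
\big(\nabla\Phi(a_1,b_1)-\nabla\Phi(a_0,b_0)\big)\cdot(a_1-a_0,\,b_1-b_0)\ge\tfrac13(a_0b_1-a_1b_0)^2M^{q-4}.
$$

*Proof.* Parametrize the segment between the two points by $[0,1]$. Put $y=a-b$, $m=a+b$ and $r=y/m$, and let $y',m'$ be the constant derivatives. Along the segment,

$$
\Phi''=m^{q-2}\big[2(y'-(2-q)rm')^2+(2-q)(q-1)r^2m'^2\big]\ge0 .
$$

Write $y'-rm'=(y'-(2-q)rm')-(q-1)rm'$. By Cauchy–Schwarz, $(y'-rm')^2$ is at most the bracket times $\frac12+\frac{q-1}{2-q}\le\frac32$. Hence $\Phi''\ge\frac23m^{q-4}(my'-ym')^2$. On the whole segment, $my'-ym'=2(a_1b_0-a_0b_1)$ and $m^{q-4}\ge(2M)^{q-4}\ge M^{q-4}/8$. Integrating over $[0,1]$ gives the claim. ∎

**Lemma A.2.** *Suppose that each $s_{ij}$, $i\ne j$, depends on neither $x_i$ nor $x_j$. Let $Y=\sum_{i\ne j}x_ix_js_{ij}$. Then $\|N^{-1}Y\|_p\le504\,p\,n\,[s]_p$ for all $p\ge2$.*

*Proof.* Steps 1–5 show that

$$
\|N^{-1}Y\|_p\le336\,p\,\|s\|_p\qquad(p\ge3),
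\tag{4}
$$

where $\|s\|_p$ is the $L^p$ norm of $|s|=(\sum_{i\ne j}s_{ij}^2)^{1/2}$. Step 6 concludes. Let $q=p/(p-1)\in(1,\frac32]$.

**Step 1: extension.** Fix a strictly positive function $v_0\ge|s|^{p-1}$ and put $V=\mathbb Ev_0^q$. Let

$$
P_t=e^{-t\sqrt N},\qquad v=P_tv_0,\qquad u=\big(P_t(x_ix_js_{ij})\big)_{i\ne j}.
$$

Dots denote derivatives in $t$, so $\ddot v=Nv$ and $\ddot u=Nu$. As $t\to\infty$, the functions $u$ and $v-\mathbb Ev_0$ and their derivatives decay exponentially. This justifies the integrations by parts below. All integrals are over $t\in(0,\infty)$.

For a standard normal $\xi$, the subordination formula reads $P_t=\mathbb E_\xi\,e^{-t^2N/(2\xi^2)}$. So $P_t$ is Markov and $v>0$. Substituting $\xi=ty$ and differentiating the density gives

$$
t\,\partial_tP_t=\mathbb E_\xi\big[(1-\xi^2)\,e^{-t^2N/(2\xi^2)}\big].
$$

Since $p-1\ge2$, Jensen's inequality gives $(P_t|s|^2)^{1/2}\le(P_t|s|^{p-1})^{1/(p-1)}\le v^{q-1}$. With Cauchy–Schwarz and $\mathbb E(1-\xi^2)^2=2$, we obtain the pointwise bounds

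$$
|u|\le v^{q-1},\qquad t|\dot u|\le\sqrt2\,v^{q-1}.
\tag{5}
$$

**Step 2: first differences of $v$.** Define

$$
\Gamma=v^{q-2}\sum_i(v-v^i)_+^2,\qquad \mathcal E(t)=\mathbb E\big[v^{q-2}\dot v^2+\tfrac12\Gamma\big].
$$

For $a\ge b>0$, concavity gives $a^{q-1}-b^{q-1}\ge(q-1)a^{q-2}(a-b)$. By (3), it follows that $\mathbb E[v^{q-1}Nv]\ge\frac{q-1}2\mathbb E\Gamma$. Thus $h(t)=\mathbb Ev^q$ satisfies

$$
h''=q(q-1)\mathbb E[v^{q-2}\dot v^2]+q\,\mathbb E[v^{q-1}Nv]\ge(q-1)\mathcal E .
$$

Since $\int th''\,dt=h(0)-h(\infty)\le V$, we get

$$
\int t\,\mathcal E\,dt\le(p-1)V.
\tag{6}
$$

**Step 3: second differences of $v$.** For each $t$ and each two-dimensional face in directions $i,j$, mark one vertex at which $v$ is largest, breaking ties by a fixed order. Let $\theta_{ij}$ be the indicator of the marked vertices, and define

$$
A_{ij}=\theta_{ij}\frac{v\,v^{ij}-v^iv^j}{v},\qquad
B_{ij}=\theta_{ij}\frac{(v-v^i)(v-v^j)}{v}.
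$$

Since $0\le B_{ij}\le(v-v^i)_+(v-v^j)_+/v$, we have

$$
A_{ij}+B_{ij}=\theta_{ij}(v-v^i-v^j+v^{ij}),\qquad |B|\le v^{1-q}\,\Gamma .
\tag{7}
$$

Let $k(t)=\sum_i\mathbb E\,\Phi(v,v^i)$. From $(a+b)^{q-2}\le\max\{a,b\}^{q-2}$ we get $k\le2\mathbb E\Gamma\le4\mathcal E$.

The pair $y_i=(v,v^i)$ satisfies $\ddot y_i=Ny_i$. By convexity, $k''\ge\sum_i\mathbb E[\nabla\Phi(y_i)\cdot Ny_i]$. Expand this by (3), drop the nonnegative terms with $j=i$, and apply Lemma A.1 to the others. With $M_{ij}$ the maximum of $v$ on the face,

$$
k''\ge\frac1{12}\sum_{i\ne j}\mathbb E\big[(v\,v^{ij}-v^iv^j)^2M_{ij}^{q-4}\big]=\frac13\,\mathbb E\big[v^{q-2}|A|^2\big].
$$

The equality holds because the integrand on its left is constant on each face, and one vertex in four is marked. Now $\int t^3k''\,dt=6\int tk\,dt$, so (6) gives

$$
\int t^3\,\mathbb E\big[v^{q-2}|A|^2\big]\,dt\le72\,pV.
\tag{8}
$$

**Step 4: the derivative of $u$.** Put $\alpha=2-q\in(0,1)$ and $m(t)=\mathbb E[v^\alpha|u|^2]$. By (5), $|u|\le v^{1-\alpha}$. Differentiating twice,

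$$
\begin{aligned}
m''={}&\mathbb E\big[2v^\alpha|\dot u|^2+4\alpha v^{\alpha-1}\dot v\,u\cdot\dot u-\alpha(1-\alpha)v^{\alpha-2}\dot v^2|u|^2\big]\\
&+\mathbb E\big[\alpha v^{\alpha-1}|u|^2Nv+2v^\alpha u\cdot Nu\big].
\end{aligned}
$$

In the first line, the cross term is at least $-v^\alpha|\dot u|^2-4\alpha^2v^{\alpha-2}\dot v^2|u|^2$. Also $4\alpha^2+\alpha(1-\alpha)\le4$ and $v^{\alpha-2}|u|^2\le v^{q-2}$. So the first line is at least $\mathbb E[v^\alpha|\dot u|^2-4v^{q-2}\dot v^2]$.

For the second line we use (3). Consider an edge whose endpoints carry values $(u,v)$ and $(u',v')$ with $v\ge v'$. Put $w=u-u'$ and $\tau=v-v'$. The term of this edge is

$$
T=\alpha\big(v^{\alpha-1}|u|^2-v'^{\,\alpha-1}|u'|^2\big)\tau+2\big(v^\alpha u-v'^{\,\alpha}u'\big)\cdot w .
$$

We have $|u'|\le v'^{\,1-\alpha}$, and $1-\rho^a\le1-\rho$ for $\rho,a\in(0,1]$. These give

$$
v^{\alpha-1}|u'|\le1,\qquad
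(v'^{\,\alpha-1}-v^{\alpha-1})|u'|^2\le v^{-\alpha}\tau,\qquad
(v^\alpha-v'^{\,\alpha})|u'|\le\tau .
$$

Together with $|u|^2-|u'|^2\ge-2|u'||w|$, they imply

$$
T\ge\big(-2|w|\tau-v^{-\alpha}\tau^2\big)+\big(2v^\alpha|w|^2-2|w|\tau\big)\ge-3v^{-\alpha}\tau^2 .
$$

Each edge is counted from both endpoints in (3), so the second line is at least $-\frac32\mathbb E\Gamma$. Therefore $\mathbb E[v^\alpha|\dot u|^2]\le m''+4\mathcal E$. Since $\int tm''\,dt=m(0)\le V$, (6) yields

$$
\int t\,\mathbb E\big[v^{2-q}|\dot u|^2\big]\,dt\le4pV.
\tag{9}
$$

**Step 5: duality.** For $\lambda>0$ we have $\int t^2\sqrt\lambda\,e^{-2t\sqrt\lambda}\,dt=1/(4\lambda)$. Expanding in Walsh functions gives

$$
\mathbb E[v_0N^{-1}Y]=-4\int t^2\sum_{i\ne j}\mathbb E[\dot u_{ij}v]\,dt .
$$

The function $\dot u_{ij}$ changes sign when $x_i$ or $x_j$ is flipped. Summing over each face and using (7), we get $\mathbb E[\dot u_{ij}v]=\mathbb E[\dot u_{ij}(A_{ij}+B_{ij})]$.

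By Cauchy–Schwarz, (8) and (9), we have $\int t^2\,\mathbb E[|\dot u||A|]\,dt\le12\sqrt2\,pV$. By (5), (6) and (7), we have $\int t^2\,\mathbb E[|\dot u||B|]\,dt\le2\sqrt2\,pV$. Hence

$$
|\mathbb E[v_0N^{-1}Y]|\le56\sqrt2\,p\,\mathbb Ev_0^q .
$$

By continuity this holds for every $v_0\ge|s|^{p-1}$.

Normalize $\|s\|_p=1$ and let $\|g\|_q=1$. Write $g=v_+-v_-$, where $v_\pm=g_\pm+|s|^{p-1}$. Then $\mathbb Ev_+^q+\mathbb Ev_-^q\le3\cdot2^{q-1}\le3\sqrt2$. So $|\mathbb E[gN^{-1}Y]|\le336p$, which proves (4).

**Step 6: all $p\ge2$.** Since $\|s\|_p\le n[s]_p$, (4) proves the lemma for $p\ge3$. For $p=2$, the Walsh coefficient of $Y$ at a set $K$ is a sum of fewer than $|K|^2$ coefficients $\hat s_{ij}(K\setminus\{i,j\})$. Cauchy–Schwarz and Parseval's identity give $\|N^{-1}Y\|_2\le\|s\|_2\le n[s]_2$.

Consider the map $s\mapsto N^{-1}\sum_{i\ne j}x_ix_j\mathbb E_i\mathbb E_js_{ij}$ on unrestricted arrays. The averaging $\mathbb E_i\mathbb E_j$ does not increase $[s]_p$, which is a scalar $L^p$ norm on the product of $\Omega$ and the set of pairs. So the map has norm at most $1008n$ for $p=2$ and for $p=3$. By the Riesz–Thorin theorem, its norm is at most $1008n\le504pn$ for $2\le p\le3$. ∎

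## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

We have $x_iF_i=\mathbb E_i[x_iF_i]+x_i\mathbb E_iF_i$. So the function to be bounded is $H=\sum_ix_i(\mathbb E_iF_i-\mathbb EF_i)$, whose Walsh expansion contains only degrees at least two.

If $g$ does not depend on $x_i$, then $(N-1)(x_ig)=x_iNg=\sum_{j\ne i}x_ix_j\mathbb E_j[x_jg]$. Therefore

$$
(N-1)H=\sum_{i\ne j}x_ix_j\,\mathbb E_i\mathbb E_j[x_jF_i]=\sum_{i\ne j}x_ix_js_{ij}.
$$

If $g$ depends on neither $x_i$ nor $x_j$, then $N(x_ix_jg)=x_ix_j(N+2)g$. It follows that

$$
H=N^{-1}\sum_{i\ne j}x_ix_js'_{ij},\qquad s'_{ij}=s_{ij}+(N+1)^{-1}s_{ij}.
$$

The operator $(N+1)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau N}d\tau$ is a contraction on $L^p$, so $[s']_p\le2[s]_p$. Lemma A.2 completes the proof. ∎

### B.2 Proof of Lemma 3.2

Expanding the definitions and using the symmetry of $f$ gives

$$
2\Sigma_{ab|ck}=\gamma_{ac}+\gamma_{ak}+\gamma_{bc}+\gamma_{bk}.
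$$

For example, the terms with training set $Rz_az_c$ come from $2d(Rz_c;z_a,z_b)$ and $2d(Rz_a;z_c,z_k)$, and they add up to $\gamma_{ac}$. The other three training sets are treated in the same way. In particular,

$$
2\Sigma_{14|23}=\gamma_{12}+\gamma_{34}+\gamma_{13}+\gamma_{24},\qquad
2\Sigma_{13|24}=\gamma_{12}+\gamma_{34}+\gamma_{14}+\gamma_{23}.
$$

Subtracting gives the claim. ∎

### B.3 Proof of Theorem 3.1

**Step 1: one row.** Let $D_i=\mathbb E[\varepsilon_i\Delta L_i|C_i]$ and $m_i=\mathbb E[\varepsilon_i|\Delta L_i,C_i]$. Given $C_i$, the sign $\varepsilon_i$ is uniform. So $\mathbb E[m_i|C_i]=0$, and Pinsker's inequality gives $\mathbb E[m_i^2|C_i]\le2J_i$. By Cauchy–Schwarz,

$$
|D_i|=|\mathrm{Cov}(m_i,\Delta L_i\mid C_i)|\le\sigma_i\sqrt{2J_i}.
$$

Since $\mathrm{Err}=\frac1n\sum_i\mathbb ED_i$, we get $|\mathrm{Err}|\le\mathcal I_1$. We also get $\frac1n\sum_i\|D_i\|_p\le\mathcal I_p$.

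**Step 2: shuffling.** Let the algorithm apply an independent uniform permutation $\pi$ to its input. The rows are i.i.d., so this changes neither $\mathrm{Err}_\varphi$ nor $\nu_p$. Given $\pi$, row $i$ plays the role of row $\pi(i)$. Hence the new $D_i$ is an average over $\pi$ of variables distributed as the old $D_{\pi(i)}$. By Minkowski's inequality, the shuffled algorithm satisfies

$$
\|D_i\|_p\le\mathcal I_p\qquad\text{for every }i,
\tag{10}
$$

where $\mathcal I_p$ still refers to the original algorithm.

From now on we use the shuffled algorithm. The function $f(T,z)=\mathbb E[\ell(W,z)|S=T]$ is then symmetric in $T$. Define $d$ from $f$ as in Section 3.3, so that $D_i=\mathbb E[d(S_{-i};\widetilde Z_i^+,\widetilde Z_i^-)|C_i]$.

Let $\mathcal G$ be generated by the views of all $2n$ entries of $\widetilde Z$. Suppose that $Q,a,b$ consist of the entries in any $n+1$ fixed distinct positions. The entries are i.i.d., so $\mathbb E[d(Q;a,b)|\mathcal G]$ has the law of $D_i$. By (10),

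$$
\big\|\mathbb E[d(Q;a,b)|\mathcal G]\big\|_p\le\mathcal I_p .
\tag{11}
$$

**Step 3: passage to the cube.** Let $S_x$ be the sample selected when $\varepsilon=x$. Define

$$
F_i(x)=\mathbb E\big[f(S_x,\widetilde Z_i^-)-f(S_x,\widetilde Z_i^+)\,\big|\,\mathcal G\big],
\qquad G=\frac1n\sum_i\varepsilon_iF_i(\varepsilon).
$$

Then $F_i(\varepsilon)=\mathbb E[\Delta L_i|\mathcal G,U]$, so Jensen's inequality gives $\|F(\varepsilon)\|_p\le\sqrt n\,\nu_p$.

The instances $Z_i'$ have law $\mu$ and are independent of $(S,W)$. The views of the training instances are determined by $(\mathcal G,U)$. Hence $\mathrm{Err}_\varphi$ is a conditional expectation of $G$, and $\|\mathrm{Err}_\varphi\|_p\le\|G\|_p$.

**Step 4: the symmetric gradient.** In this step, norms are taken over both $\widetilde Z$ and $x$. The diagonal term is

$$
\mathbb E_i[x_iF_i]=\mathbb E\big[d((S_x)_{-i};\widetilde Z_i^+,\widetilde Z_i^-)\,\big|\,\mathcal G\big].
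$$

By (11), its $L^p$ norm is at most $\mathcal I_p$.

For $i\ne j$, apply Lemma 3.2 with $(z_1,z_2,z_3,z_4)=(\widetilde Z_i^+,\widetilde Z_i^-,\widetilde Z_j^+,\widetilde Z_j^-)$, and with $R$ the instances selected from the other rows. When $x$ selects $z_a$ and $z_b$, we have $x_iF_i+x_jF_j=\mathbb E[\gamma_{ab}|\mathcal G]$. Also $x_jF_i+x_iF_j=x_ix_j(x_iF_i+x_jF_j)$. Therefore

$$
s_{ij}=\tfrac18\,\mathbb E[\gamma_{13}+\gamma_{24}-\gamma_{14}-\gamma_{23}\mid\mathcal G]
=\tfrac14\,\mathbb E[\Sigma_{14|23}-\Sigma_{13|24}\mid\mathcal G].
$$

The last expression has eight terms of the form covered by (11). Thus $\|s_{ij}\|_p\le2\mathcal I_p$.

**Step 5: conclusion.** Apply Lemma 3.1 and Khintchine's inequality conditionally on $\mathcal G$, and then take $L^p$ norms over $\widetilde Z$. Using $\|\mathbb E_xF\|_p\le\|F(\varepsilon)\|_p$, we obtain

$$
\|G\|_p\le\frac{\sqrt{p-1}}{n}\,\|F(\varepsilon)\|_p+\mathcal I_p+2016\,p\,\mathcal I_p .
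\tag{12}
$$

Together with Step 3, this proves (2). ∎

### B.4 Proof of Corollary 3.1

Markov's inequality gives $P(|\mathrm{Err}_S|>e\|\mathrm{Err}_S\|_p)\le e^{-p}\le\delta$. The first line now follows from (2), since $\sigma_i\le1$ and $\nu_p\le1$.

For the second line, let $\tilde z$ have row $i$ equal to $(\widetilde Z_i^+,\widetilde Z_i^-)$ and row $j$ equal to $(Z_j,Z_j)$ for each $j\ne i$. Then $J_i=I^{\tilde z}(\Delta L_i;U_i)$, which is at most the supremum. ∎

### B.5 Proof of Corollary 3.2

We keep the shuffled algorithm and the notation of B.3. Let $a_i,b_i\in[0,1]$ be the conditional means of $\ell(W,Z_i)$ and $\ell(W,Z_i')$ given $(\mathcal G,U)$. Then $F_i(\varepsilon)^2=(b_i-a_i)^2\le a_i+b_i$.

The average $\frac1n\sum_ia_i$ is a symmetric function of the training views, so it equals $\widehat L_\varphi$. Hence $|F(\varepsilon)|^2/n\le2\widehat L_\varphi+G$. With $g=\|G\|_p$, inequality (12) gives

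$$
g\le2017p\,\mathcal I_p+\sqrt{\frac pn\big(2\|\widehat L_\varphi\|_p+g\big)}
\le2017p\,\mathcal I_p+\sqrt{\frac{2p\|\widehat L_\varphi\|_p}{n}}+\frac p{2n}+\frac g2 .
$$

Rearrange and use $\|\mathrm{Err}_\varphi\|_p\le g$. ∎

## Appendix C: Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

A constant algorithm whose loss is a fair bit has zero information. By the lower bound on Rademacher sums quoted in Appendix A, it has $\|\mathrm{Err}_S\|_p\ge c\sqrt{p/n}$. It therefore suffices to construct a second algorithm with $\|\mathrm{Err}_S\|_p\ge c\min\{1,p\beta\}$, and to take whichever has the larger error.

**Construction.** Let $r=\lfloor p\rfloor$ and $t=\lceil3n/4\rceil$. Let $K\sim\mathrm{Bin}(n,\frac12)$ and $\rho=P(K\ge t)\le\frac12$. The ratio

$$
\frac{P(K=k+1)}{P(K=k)}=\frac{n-k}{k+1}
$$

is at most $\frac13$ for $k\ge t$, and at least $\frac16$ for $t\le k<t+r$. Hence $P(K=t+r)\ge\frac23\rho\,6^{-r}$.

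Put $M=\lfloor1/(2\rho)\rfloor$, so that $\frac14\le M\rho\le\frac12$. Let $\mu$ be uniform on $\{0,1\}^M$. Define $K_m=\sum_iZ_i(m)$, $\eta=\min\{\beta/4,1/(2r)\}$ and

$$
h_S(z)=\tfrac14+\eta\max_{m\le M}\Big[\min\{r,(K_m-t)_+\}\,(1-z(m))\Big]\in[\tfrac14,\tfrac34].
$$

The algorithm outputs a classifier $W$ whose values $W(z)\sim\mathrm{Bern}(h_S(z))$ are independent. All labels are $0$, so $\ell(W,z)=W(z)$.

**Information.** Replacing one training instance changes each $h_S(z)$ by at most $\eta$. The KL divergence of $\mathrm{Bern}(a)$ from $\mathrm{Bern}(b)$ is at most $(a-b)^2/(b(1-b))$. So, for fixed $\tilde z$ and $U_{-i}$, the two laws of the loss pair in row $i$ have divergence at most $32\eta^2/3$ in either direction. By joint convexity, this remains true after averaging over $U_{-i}$.

By convexity again, the information about the fair bit $U_i$ is at most a quarter of the sum of the two divergences. Data processing then gives $2I^{\tilde z}(\Delta L_i;U_i)\le32\eta^2/3\le\beta^2$.

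**Error.** The counts $K_m$ are independent. Consider the event that one of them equals $t+r$ and all the others are below $t$. Its probability is at least

$$
M\cdot\tfrac23\rho\,6^{-r}\,(1-M\rho)\ge6^{-r}/12 .
$$

On this event, the mean population risk is $\frac14+\eta r/2$ and the mean empirical risk is at most $\frac14+\eta r/4$. So $\mathrm{Err}_S\ge\eta r/4\ge\min\{p\beta/32,1/8\}$. Finally, $(6^{-r}/12)^{1/p}\ge1/24$. ∎

### C.2 Proof of Theorem 4.2

In all three parts, $\mu$ is uniform on $[0,1)$.

**(a)** A hypothesis is a pair $(T,b)$ consisting of a finite set and a bit. Its loss is $b$ on $T$ and $1-b$ elsewhere. The algorithm takes $T$ to be the training set, and $b$ to be the parity of the number of training instances below $\frac12$. Almost surely, the error is $1-2b\in\{-1,1\}$ and $\Delta L_i=\varepsilon_i(1-2b)$.

With probability $1-2^{1-n}$, some row $j\ne i$ has entries on both sides of $\frac12$. Given such a supersample, $b$ is uniform and independent of $U_i$, so $\Delta L_i$ is independent of $U_i$. For the remaining supersamples the information is at most $\ln2$.

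**(b)** Use the same construction, with $b$ an independent fair bit. Then $J_i=0$ almost surely.

**(c)** For $T=(z_1,\dots,z_n)$, let $T^{i\to z}$ be $T$ with $z_i$ replaced by $z$. With $\mathrm{sign}(0)=0$, define

$$
\kappa(T)=\mathbf 1\Big\{\Big(\sum_iz_i\Big)\bmod1<\frac1{4n}\Big\}\prod_{i<j}\mathrm{sign}(z_j-z_i),
\qquad
H(T,z)=\kappa(T)-\sum_i\kappa(T^{i\to z}).
$$

Exchanging $z$ with $z_i$ swaps $\kappa(T)$ and $\kappa(T^{i\to z})$, and it negates $\kappa(T^{j\to z})$ for each $j\ne i$. So it negates $H$. In particular, $H(T,z_i)=0$.

Let $W=S$ and $\ell(S,z)=\frac12(1+\mathrm{sign}\,H(S,z))$. Every training loss equals $\frac12$. If row $i$ is $(a,b)$, then $\Delta L_i=\frac12\,\mathrm{sign}\,H(S^{i\to a},b)$ for both values of $U_i$. Hence $J_i=0$.

With probability $1/(4n)$ we have $\kappa(S)\ne0$. For such an $S$, a union bound shows that all $\kappa(S^{i\to z})$ vanish on a set of $z$ of measure at least $\frac34$. On this set $H(S,z)=\kappa(S)$. Therefore $|\int\mathrm{sign}\,H(S,z)\,dz|\ge\frac12$, and $|L_\mu(W)-L_S(W)|\ge\frac14$. ∎
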